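# A sharp complexity threshold for the second-order growth condition in affine optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Osmolovskii and Veliov proved strong metric sub-regularity of the optimality mapping of an affine optimal control problem under an $L^1$-growth condition in which the second variation carries the multiplier $\theta=2$. For optimality, $\theta=1$ suffices. We show that 2 is the exact threshold for computing the optimal control. The setting is that of time-invariant linear-quadratic problems with dissipative dynamics and a polyhedral control set, the dimensions being part of the input. For $\theta=2$, the Euler scheme leads to an algorithm that is polynomial in the input size, the norms of the data, and the reciprocals of the growth constant and the accuracy. For every fixed $\theta\in[1,2)$, unless NP = RP, no algorithm with such a running time improves on the $L^1$-error of the guess $u=0$ by any fixed factor. This holds for problems whose norms and growth constant are independent of the dimension. It also holds, with polynomially growing norms, for one control in $[-1,1]$ and a switching function with only simple zeros.

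**Key words:** affine control problems, bang-bang control, metric sub-regularity, second-order conditions, Euler discretization, computational complexity

**AMS subject classifications:** 49K40, 49J30, 49M25, 68Q17, 90C60

## 1 Introduction

We consider the optimal control problem

$$\min\Big\{J(u):=\int_0^1\Big[\tfrac12\langle Wx,x\rangle+\langle Sx,u\rangle+\langle w,x\rangle+\langle s,u\rangle\Big]\,\mathrm dt\Big\}\tag{1}$$

subject to

$$\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\tag{2}$$

$$u(t)\in U,\quad t\in[0,1].\tag{3}$$

Here $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The data are constant and rational, $W$ is symmetric, and $A+A^\top$ is negative semidefinite. The set $U$ is a nonempty polyhedron in the Euclidean unit ball, given by linear inequalities. We write $\mathcal U$ for the set of measurable controls satisfying (3), and $M\ge1$ for an integer bound on the norms of $A,B,W,S,w,s$.

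Let $\hat u\in\mathcal U$ satisfy the Pontryagin principle with switching function $\hat\sigma$. For a variation $\delta u$, with corresponding solution $\delta x$ of (2), set

$$\Delta(\delta u):=\int_0^1\langle\hat\sigma,\delta u\rangle\,\mathrm dt,\qquad \Omega(\delta u):=\int_0^1\Big[\tfrac12\langle W\delta x,\delta x\rangle+\langle S\delta x,\delta u\rangle\Big]\mathrm dt.$$

Our subject is the following scale of conditions, with parameter $\theta\ge1$.

**Assumption $(A_\theta)$.** For some $c_0>0$,

$$\Delta(\delta u)+\theta\,\Omega(\delta u)\ge c_0\|\delta u\|_1^2\quad\text{for all }\delta u\in\mathcal U-\hat u.$$

Conditions $(A_1)$ and $(A_2)$ are Assumptions (A2) and (A2') of Osmolovskii and Veliov [17], who treat nonlinear affine problems. They show that the first gives quadratic growth of the cost. The second gives Strong Metric sub-Regularity (SMsR) of the optimality mapping: near the reference solution, the distance to it is bounded by a multiple of the residual in the optimality system. A first-order error estimate for nearby solutions of the Euler scheme follows.

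The multiplier 2 has remained in later work, such as the survey [14] and the extension to elliptic equations [9]. The gap between the two multipliers is discussed in [13], and growth of the cost alone is characterized through stability of minimizers in [10].

For problem (1)–(3), the proof in [17] gives SMsR with unbounded neighborhoods. Under $(A_2)$, therefore, every approximate solution of the discretized optimality system is close to $\hat u$. In Section 2 we turn this into a polynomial algorithm. One may hope that another residual, discretization or relaxation would do the same for some $\theta<2$. Our aim is to show that this is impossible unless NP = RP, that is, unless every problem in NP has a randomized polynomial-time algorithm.

Section 3 contains the main construction. It produces a polyhedron which, together with the origin, almost fits into the ball with diameter $[0,\hat z]$, where $\hat z$ is a vertex that is hard to find. Section 4 derives the lower bound for $\dot x=u$, $J(u)=-|x(1)|^2$. There $M=2$, and the boundary between easy and hard problems is the line $\theta+c_0=2$. Section 5 proves the lower bound for harmonic oscillators driven by a single control in $[-1,1]$. Both bounds use unbounded state dimension. They concern the computation of $\hat u$, and do not assert that SMsR fails for an individual problem.

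Nonconvex quadratic programs are known to be hard to approximate [7, 11], as is the maximum of the norm over a polytope [8]. Finding a local minimizer is hard too [1]. These results impose no condition like $(A_\theta)$. On the other side, $(A_2)$ is a strong form of the Minty condition, under which finite-dimensional variational inequalities can be solved efficiently [3]. The new point is that hardness persists under conditions arbitrarily close to $(A_2)$. The closest results in spirit concern stable instances of clustering [5, 12], which involve a different notion of stability.

## 2 Preliminary analysis

We denote by $|\cdot|$ and $|\cdot|_1$ the Euclidean norm and the $\ell^1$-norm of a vector, and by $\|\cdot\|_p$ the norm in $L^p(0,1)$. For $u\in\mathcal U$ with trajectory $x$, the co-state and the switching function are given by

$$-\dot p=A^\top p+Wx+S^\top u+w,\quad p(1)=0,\qquad \sigma_u=B^\top p+Sx+s.\tag{4}$$

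The functional $J$ is quadratic, and integration by parts gives

$$J(v)=J(u)+\int_0^1\langle\sigma_u,v-u\rangle\,\mathrm dt+\Omega(v-u).\tag{5}$$

The Pontryagin principle means that $\Delta\ge0$ on $\mathcal U-\hat u$. Hence $(A_\theta)$ implies $(A_{\theta'})$ for $1\le\theta'\le\theta$, with constant $c_0\theta'/\theta$. By (5), each of these conditions makes $\hat u$ the unique global minimizer. Adding (5) for the pairs $(u,\hat u)$ and $(\hat u,u)$, we also obtain

$$\int_0^1\langle\sigma_u,u-\hat u\rangle\,\mathrm dt=\Delta(u-\hat u)+2\,\Omega(u-\hat u).\tag{6}$$

The *size* of a problem is the binary length of its data. An *algorithm* receives the data, $M$ and $c_0$, and returns a piecewise constant $u\in\mathcal U$ with rational values and break points. It needs to work only on problems that satisfy the stated assumptions, and does not have to verify them. The lower bounds also cover randomized algorithms that succeed with probability at least $1/2$. All parameters are taken rational.

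**Theorem 2.1** *There is a deterministic algorithm which, for every problem (1)–(3) satisfying $(A_2)$ and every $\varepsilon>0$, returns $u$ with $\|u-\hat u\|_1\le\varepsilon$. Its running time is polynomial in the size, $M$, $1/c_0$ and $1/\varepsilon$.*

The proof combines (6) with the usual analysis of the conditional gradient method for nonconvex functions, cf. [15].

**Proof.** We may assume that $c_0$ and $\varepsilon$ are reciprocals of integers. Let $u$ be constant on the intervals of a uniform mesh with step $h\le M^{-2}$. Let $\sigma_u^h$ be the piecewise constant function obtained by applying the Euler scheme to (2) and (4).

We have $|e^{tA}|\le1$ for $t\ge0$. Also $|I+hA|^2\le1+h^2M^2$, so the first $1/h$ powers of $I+hA$ have norms below 2. Moreover, $|\dot x|\le2M^2$ and $|\dot p|\le6M^3$. Summing the local errors gives $\|\sigma_u^h-\sigma_u\|_\infty\le Lh$, where $L=CM^5$ and $C$ is an absolute integer constant. Enlarging $C$, we have $|J|\le L$ on $\mathcal U$ and $|\Omega|\le L$ on $\mathcal U-\mathcal U$.

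Put $\beta=c_0\varepsilon^2/2$, $h=\beta/(8L)$ and $\lambda=\beta/(4L)$. Start from a constant control equal to a vertex of $U$. Given $u$, solve one linear program on each mesh interval to find a vertex-valued $v$ that maximizes $g:=\int_0^1\langle\sigma_u^h,u-v\rangle\,\mathrm dt$ over $\mathcal U$.

If $g\le\beta$, stop. In this case (6) and $(A_2)$ give

$$c_0\|u-\hat u\|_1^2\le g+2Lh\le c_0\varepsilon^2.$$

Otherwise replace $u$ by $u+\lambda(v-u)$. By (5), the cost decreases by at least $\lambda(\beta-2Lh)-\lambda^2L=\lambda\beta/2$. Thus there are at most $16L^2/\beta^2$ replacements. Each adds polynomially many bits to the values of $u$. Q.E.D.

The lower bounds rest on the following theorem.

**Theorem 2.2** (Valiant and Vazirani [18]) *Suppose that a randomized polynomial-time procedure always rejects unsatisfiable Boolean formulas, and accepts with probability at least $1/2$ each formula with exactly one satisfying assignment. Then NP = RP.*

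We use it in the form of linear equations. Write the formula with NOT and AND gates, and assign a 0–1 unknown to each variable and each gate. A NOT gate is expressed by $\zeta_1+\zeta_2=1$. An AND gate with inputs $\zeta_1,\zeta_2$ and output $\zeta_3$ is expressed by $\zeta_1+\zeta_2=2\zeta_3+\zeta_4$, with a new unknown $\zeta_4$. Finally, set the output of the formula equal to 1. This gives a system

$$D\zeta=b,\qquad\zeta\in\{0,1\}^\nu,\tag{7}$$

whose solutions correspond bijectively to the satisfying assignments. It has at most $\nu$ equations, $b_i\in\{0,1\}$, and the rows of the integer matrix $D$ have $\ell^1$-norm at most 5. We may assume $\nu\ge2$.

## 3 A polyhedron with a hidden vertex

**Proposition 3.1** *Fix $\eta\in(0,1)$. From system (7) one can construct in polynomial time an integer linear system $Ez=e$ in $N$ unknowns, containing the equation $z_1=1$, and a positive integer $R$, with the following properties. The number of equations, their coefficients and $R$ are bounded by a fixed power of $N$, and:*

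*(a) if (7) has no solution, then*

$$|z|^2\le\eta N+R|Ez-e|^2\quad\text{for all }z\in[-1,1]^N;$$

*(b) if (7) has exactly one solution, then there is $\hat z\in\{-1,1\}^N$ such that $E\hat z=e$ and*

$$|z-\hat z|^2\le(1+\eta)\langle\hat z,\hat z-z\rangle+R|Ez-e|^2\quad\text{for all }z\in[-1,1]^N.$$

Note that $\langle\hat z,\hat z-z\rangle=|z-\hat z|_1$ on the cube. With 2 in place of $1+\eta$, the inequality in (b) would hold at every vertex of the cube. The passage from 2 to $1+\eta$ is what will take us from $\theta=1$ to all $\theta<2$.

The construction uses the low-degree extension of [4] and one round of lift-and-project, cf. [16]. The idea of conditioning a relaxation on a random coordinate is familiar from [6]. No results of these papers are needed.

**The code.** Let $r\ge2$ be the least integer with $r^r\ge\nu$, and let $\eta'=\eta/6$. Let $q$ be the least power of two with $q\ge50r^2/\eta'$. With $\varrho:=r/q$ we have

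$$50\,r\varrho\le\eta',\qquad(1-\varrho)^r\ge\tfrac12.\tag{8}$$

The number $q^r$ is polynomial in $\nu$. Indeed, $r^r\le3r(r-1)^{r-1}\le3\nu^2$, and with $\kappa=100/\eta'$ we have $q^r\le\kappa^rr^{2r}\le\kappa^\kappa r^{3r}$.

Let $\mathbb F$ be the field with $q$ elements, let $H\subset\mathbb F$ have $r$ elements, and put $Y=\mathbb F^r$. After adding unknowns that are required to be zero, we index the unknowns of (7) by $H^r$.

A *line* is a subset of $Y$ obtained by fixing all coordinates but one. The *labels* of a point are the elements of $\mathbb F$. The labels of a line are the $q^r$ polynomials of degree less than $r$ in its free coordinate. Two different labels of a line agree on at most a fraction $\varrho$ of its points.

Interpolation in one coordinate after another shows that each $\zeta:H^r\to\mathbb F$ has exactly one extension to $Y$ whose restriction to every line is a label. We call it *the extension* of $\zeta$. A label $\alpha$ of a point $a$ is *false* if no solution of (7) has an extension with value $\alpha$ at $a$.

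**The linear system.** A *family* $\mu$ consists of real entries in $[0,1]$: a mass $\mu_*$, a weight $\mu_y(\beta)$ for each label $\beta$ of each point $y$, and a weight $\mu_\ell(P)$ for each label $P$ of each line $\ell$. On every family we impose the equations

$$\sum_\beta\mu_y(\beta)=\mu_*,\qquad\mu_y(\beta)=\sum_{P:\,P(y)=\beta}\mu_\ell(P)\quad(y\in\ell),\tag{9}$$

$$\mu_y(\beta)=0\quad(y\in H^r,\ \beta\ne0,1),\qquad\sum_{y\in H^r}D_{iy}\,\mu_y(1)=b_i\,\mu_*\quad(\text{all }i).\tag{10}$$

We take one family $\mu$, and a further family $\mu^{a,\alpha}$ for every $a\in Y$ and $\alpha\in\mathbb F$. They are linked by

$$\mu_*=1,\qquad\mu=\sum_\alpha\mu^{a,\alpha}\quad(a\in Y),\qquad\mu^{a,\alpha}_a(\beta)=0\quad(\beta\ne\alpha).\tag{11}$$

Let $N_0$ be the total number of entries. The first $N_0$ coordinates of $z$ are the images of these entries under $t\mapsto2t-1$, beginning with $z_1=2\mu_*-1$.

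Let $\chi$ be the Sylvester–Hadamard matrix of order $q$, indexed by $\mathbb F\times\mathbb F$. Its entries are $\pm1$ and its columns are orthogonal. The remaining coordinates of $z$ are subject to

$$z_{y,c,j}=\sum_\beta\chi(c,\beta)\,\mu_y(\beta),\qquad y\in Y,\quad c\in\mathbb F,\quad1\le j\le\lceil16N_0/\eta'\rceil.\tag{12}$$

Their number $N_1$ satisfies $16N_0\le\eta'N_1$. We put $N=N_0+N_1$. The system $Ez=e$ consists of (9)–(12), expressed in $z$ and multiplied by 2. It is constructed in polynomial time.

In the rest of the section $z\in[-1,1]^N$ is arbitrary and $\tau:=|Ez-e|$. The entries then lie in $[0,1]$, and each equation holds up to an error $\tau$. We write $X\lesssim X'$ if $X\le X'+N^C\tau$ with an absolute constant $C$, and $X\approx X'$ if this holds in both directions. Substituting (9)–(12) into a linear or quadratic expression with polynomially bounded coefficients causes an error of this form. For $\tau=0$ all the relations below are exact.

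The symbol $\mathbb E$ denotes a uniform average, over $Y$ unless indicated otherwise. For a vector of weights $p$ and a family $\mu'$, put

$$\gamma(p):=\sum_{\beta\ne\beta'}p(\beta)p(\beta'),\qquad G(\mu'):=\mathbb E_y\,\gamma(\mu'_y),$$

where the sum is over ordered pairs. We prepare the proof of the proposition with three lemmas.

**Lemma 3.1** *Let $f\ge0$ be a function of points and lines such that, for every line $\ell$,*

$$f(y)\lesssim f(\ell)\quad(y\in\ell),\qquad(1-\varrho)f(\ell)\lesssim\mathbb E_{y\in\ell}f(y).$$

*Then $f(\pi)\lesssim2\,\mathbb E_yf(y)$ for every point or line $\pi$. In particular, $\gamma(\mu'_\pi)\lesssim2G(\mu')$ for each of the families $\mu'$.*

**Proof.** It suffices to consider a line. Use the second inequality to pass to the average over its points. Then use the first to pass from each point to the line through it in a direction not yet used, and repeat. After $r$ averagings the point is uniformly distributed in $Y$. The accumulated factor is $(1-\varrho)^{-r}\le2$, and each of the at most $2r$ errors is multiplied by at most 2.

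For the last claim, (9) gives

$$\gamma(\mu'_y)\approx\sum_{P(y)\ne P'(y)}\mu'_\ell(P)\mu'_\ell(P')\quad(y\in\ell).$$

Different labels of $\ell$ differ on at least a fraction $1-\varrho$ of its points, so $f(\pi)=\gamma(\mu'_\pi)$ satisfies both hypotheses. Q.E.D.

**Lemma 3.2** *If $\alpha$ is a false label of $a$, then $\mu_a(\alpha)^2\lesssim25\,G(\mu^{a,\alpha})$.*

**Proof.** Put $\mu'=\mu^{a,\alpha}$ and $t=\mu'_*$. By (9) and (11), $t\approx\mu_a(\alpha)$. The claim holds if $t^2\le25G(\mu')$, and also if $t^2\le N^{C'}\tau$ for an absolute constant $C'$. Suppose that both inequalities fail, with $C'$ so large that the total error in each relation below is less than $t^2/100\le t/100$.

Let $\pi$ be a point or a line, and let $m_\pi$ be the largest weight in $\mu'_\pi$. These weights have sum $\approx t$, so Lemma 3.1 gives

$$t(t-m_\pi)\lesssim\gamma(\mu'_\pi)\lesssim2G(\mu')<0.08\,t^2.$$

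Thus one label of $\pi$ has weight greater than $0.91t$, and all the others together have weight less than $t/10$. Denote this label by $Q(y)$ for a point and by $Q_\ell$ for a line.

For $y\in\ell$, (9) gives $\mu'_y(Q_\ell(y))>0.9t$, so $Q_\ell(y)=Q(y)$. Hence $Q$ is the extension of its restriction $\zeta$ to $H^r$. By the first part of (10), $\zeta$ takes only the values 0 and 1, and therefore $|\mu'_y(1)-t\zeta_y|<t/10$ on $H^r$. The second part of (10) yields

$$t\,|(D\zeta-b)_i|\le t/2+t/100.$$

As $D\zeta-b$ is an integer vector, $\zeta$ solves (7). But $Q(a)=\alpha$ by (11), which contradicts the assumption that $\alpha$ is false. Q.E.D.

**Lemma 3.3** *We have $\mathbb E_a\sum_\alpha G(\mu^{a,\alpha})\lesssim2r\varrho\,G(\mu)$.*

**Proof.** Put $\Theta(a,y)=\sum_\alpha\gamma(\mu^{a,\alpha}_y)$. The left-hand side equals $\mathbb E_{a,y}\Theta(a,y)$, and $\Theta(a,a)\approx0$ by (11). For $y\in\ell$ define

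$$\psi(\ell,y):=\sum_{P\ne P',\ P(y)=P'(y)}\mu_\ell(P)\mu_\ell(P').$$

Let $y,y'\in\ell$. Two labels of $\ell$ that differ at $y'$ either differ at $y$ or occur in this sum. Since the weights are nonnegative, (11) gives

$$\sum_\alpha\mu_\ell^{a,\alpha}(P)\,\mu_\ell^{a,\alpha}(P')\lesssim\mu_\ell(P)\,\mu_\ell(P').$$

Consequently,

$$\Theta(a,y')\lesssim\Theta(a,y)+\psi(\ell,y).\tag{13}$$

Moreover, by Lemma 3.1,

$$\mathbb E_{y\in\ell}\,\psi(\ell,y)\le\varrho\,\gamma(\mu_\ell)\lesssim2\varrho\,G(\mu).\tag{14}$$

Now let $a$ and $y$ be independent and uniform in $Y$, and put $y^j=(y_1,\dots,y_j,a_{j+1},\dots,a_r)$. Then $y^0=a$, $y^r=y$, and the points $y^{j-1},y^j$ lie on a line $\ell_j$ in direction $j$. The point $y^{j-1}$ is uniform in $Y$, hence uniform on $\ell_j$ when $\ell_j$ is given. Apply (13) to the $r$ consecutive pairs, take expectations, and use (14). Q.E.D.

**Proof of Proposition 3.1.** Lemmas 3.2 and 3.3, together with (8), give

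$$V:=\mathbb E_a\sum_{\alpha\text{ false at }a}\mu_a(\alpha)^2\lesssim\eta'\,G(\mu).\tag{15}$$

Suppose first that (7) has no solution, so that all labels of points are false. By (12) and orthogonality, the mean square of the last $N_1$ coordinates of $z$ is $\approx\mathbb E_y|\mu_y|^2=V$. Since $G(\mu)\lesssim1$,

$$|z|^2\lesssim N_0+\eta'N_1\le\eta N/3.\tag{16}$$

Now let (7) have exactly one solution, with extension $\hat P$. Let $\hat\mu$ be the family of mass 1 that puts weight 1 on the labels $\hat P(y)$ and $\hat P|_\ell$. Let $\hat\mu^{a,\alpha}$ equal $\hat\mu$ if $\alpha=\hat P(a)$, and zero otherwise. Together with (12), this defines $\hat z\in\{-1,1\}^N$ with $E\hat z=e$.

For a point or line $\pi$, let $\omega(\pi)$ be the total weight in $\mu_\pi$ of the labels other than $\hat P|_\pi$. Put $\bar\omega=\mathbb E_y\omega(y)$. For $y\in\ell$ we have $\omega(y)\approx\sum_{P(y)\ne\hat P(y)}\mu_\ell(P)$. Hence Lemma 3.1 applies and gives $\omega(\pi)\lesssim2\bar\omega$.

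It follows that each entry of $\mu-\hat\mu$ has modulus $\lesssim2\bar\omega$. Each entry of $\mu^{a,\alpha}$ is $\lesssim\mu_a(\alpha)$, so each entry of $\sum_{\alpha\ne\hat P(a)}\mu^{a,\alpha}$ is $\lesssim\omega(a)\lesssim2\bar\omega$. By (11), all entries of all families therefore differ from their values at $\hat z$ by $\lesssim4\bar\omega$. These differences are also at most 1, so

$$(z_i-\hat z_i)^2\lesssim16\,\bar\omega\qquad(i\le N_0).$$

For the other coordinates, note that $\gamma(\mu_y)\lesssim2\omega(y)$. Thus (15) gives $V\lesssim2\eta'\bar\omega$. By orthogonality,

$$\frac1{N_1}\sum_{i>N_0}(z_i-\hat z_i)^2\approx\mathbb E_y|\mu_y-\hat\mu_y|^2\approx\mathbb E_y\,\omega(y)^2+V\lesssim(1+2\eta')\,\bar\omega,$$

$$\frac1{N_1}\sum_{i>N_0}\hat z_i(\hat z_i-z_i)\approx\mathbb E_y\big[1-\mu_y(\hat P(y))\big]\approx\bar\omega.$$

Using $16N_0\le\eta'N_1$, we conclude that

$$|z-\hat z|^2\lesssim(1+3\eta')N_1\bar\omega\lesssim(1+\eta/2)\,|z-\hat z|_1.\tag{17}$$

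Let $N^C\tau$ bound the errors in (16) and (17), with $C$ an integer, and put $R=\lceil N^{2C}/\eta\rceil$. Then $N^C\tau\le\eta/4+R\tau^2$. This proves (a), and it proves (b) when $|z-\hat z|_1\ge1$. When $|z-\hat z|_1<1$, claim (b) follows from $|z-\hat z|^2\le|z-\hat z|_1$. Q.E.D.

Below we write $Z:=\{z\in[-1,1]^N:\ Ez=e\}$.

## 4 The case of dimension-independent constants

Take $n=m$, $B=I$, $S=-2I$, and let $A,W,w,s$ vanish. Then $M=2$, and problem (1)–(3) becomes

$$\min\,-|x(1)|^2,\qquad\dot x=u,\quad x(0)=0,\quad u(t)\in U.\tag{18}$$

For this problem

$$\sigma_u\equiv-2x(1),\qquad\Omega(\delta u)=-\Big|\int_0^1\delta u\,\mathrm dt\Big|^2\ge-\|\delta u\|_1^2.\tag{19}$$

**Theorem 4.1** *Fix $\theta\in[1,2)$, $c_0\in(0,2-\theta)$ and $\varepsilon\in(0,1)$. Consider the problems (18) that satisfy $(A_\theta)$ with constant $c_0$, and for which $0\in U$ and $\|\hat u\|_1\ge1/2$. Unless NP = RP, no polynomial-time algorithm returns for all of them a control that satisfies at least one of the inequalities*

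$$\|u-\hat u\|_1\le(1-\varepsilon)\|\hat u\|_1,\qquad J(u)-J(\hat u)\le(1-\varepsilon)\big(J(0)-J(\hat u)\big).\tag{20}$$

**Proof.** Apply Proposition 3.1 with $\eta<\varepsilon^2$ and $2\eta\le2-\theta-c_0$. Put $\lambda=1/\lceil\sqrt N\rceil$ and

$$U=\{\lambda z:\ Ez=z_1e,\ \ |z_i|\le z_1\le1\ \text{ for all }i\}.$$

This is the convex hull of $\{0\}\cup\lambda Z$, and it lies in the unit ball.

Suppose that (7) has exactly one solution. Put $\hat v=\lambda\hat z$, so that $|\hat v|=\lambda\sqrt N\ge1/2$. The inequality

$$|v-\hat v|^2\le(1+\eta)\langle\hat v,\hat v-v\rangle$$

holds on $\lambda Z$ by (b), and it holds at $v=0$. It defines a ball, so it holds on all of $U$. Hence $\hat u\equiv\hat v$ satisfies the Pontryagin principle with $\hat\sigma=-2\hat v$, and

$$\Delta(\delta u)\ge\frac2{1+\eta}\|\delta u\|_2^2\ge(2-2\eta)\|\delta u\|_1^2\quad\text{for all }\delta u\in\mathcal U-\hat u.\tag{21}$$

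Together with (19), this gives $(A_\theta)$ with constant $c_0$. Either inequality in (20) implies $|x(1)|^2\ge\varepsilon^2|\hat v|^2>\eta\lambda^2N$.

If (7) has no solution, then (a) gives $|v|^2\le\eta\lambda^2N$ on $U$. This applies to $x(1)$ for every $u\in\mathcal U$, because $U$ is convex.

Run the supposed algorithm for its allotted time. Accept if it returns a control in $\mathcal U$ with $|x(1)|^2>\eta\lambda^2N$, and reject otherwise. Theorem 2.2 gives NP = RP. Q.E.D.

**Remark 4.1** The bound $2-\theta$ on $c_0$ cannot be increased. If (18) satisfies $(A_\theta)$ with a fixed $c_0>2-\theta$, then by (19) it satisfies $(A_2)$ with constant $c_0+\theta-2$, and Theorem 2.1 applies.

**Remark 4.2** In [17, Corollary 4.1], which refines a condition from [2], Assumption $(A_2)$ is obtained from separate bounds $\Delta\ge c_1\|\delta u\|_1^2$ and $2\Omega\ge-c_2\|\delta u\|_1^2$ with $c_2<c_1$. By (19) and (21), the problems above have $c_1=2-2\eta$ and $c_2=2$. So the lower bound holds as soon as $c_2/c_1$ may exceed 1 by any fixed amount.

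## 5 The case of a scalar bang-bang control

In Section 4 the difficulty lies in the set $U$. We now show that it remains when $U$ is an interval and the optimal control has only regular switchings.

**Theorem 5.1** *Fix $\theta\in[1,2)$ and $\varepsilon\in(0,1)$. Consider the problems (1)–(3) with $m=1$, $U=[-1,1]$ and skew-symmetric $A$ that satisfy $(A_\theta)$ with $c_0=(2-\theta)/16$, and whose switching function $\hat\sigma$ has only simple zeros, all in $(0,1)$. Unless NP = RP, no algorithm with running time polynomial in the size and in $M$ returns for all of them a control with*

$$\|u-\hat u\|_1\le1-\varepsilon.$$

For all these problems, the control $u=0$ has error exactly 1.

**Proof.** Apply Proposition 3.1 with $\eta\le\min\{(2-\theta)/4,\ \varepsilon^2/16\}$, and put

$$c:=1-\frac{\theta(1+\eta)}2\ge\frac{2-\theta}4,\qquad F(z):=\frac{R|Ez-e|^2-|z|^2}{2N},\qquad F_2(d):=\frac{R|Ed|^2-|d|^2}{2N}.$$

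Let $k$ be an integer. The symbol $\mathfrak o$ stands for any quantity of modulus at most $N^Ck^{-1/2}$, where $C$ depends only on $\theta$ and $\varepsilon$. We take $k$ to be a fixed power of $N$, large enough for the finitely many estimates below. In particular, $k\ge480N^2$.

*Step 1: the control problem.* The Fejér kernel

$$\Phi(t)=\frac1{2\pi}\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\cos jt=\frac{\sin^2(kt/2)}{2\pi k\sin^2(t/2)}$$

is even and has integral 1 over $[-\pi,\pi]$. It satisfies

$$0\le\Phi\le k,\qquad\Phi(t)\le\frac2{kt^2}\quad(0<|t|\le\pi),\qquad\Phi(t)\ge\frac k{16}\quad(|t|\le1/k).\tag{22}$$

The operator $(Ku)(t)=\int_0^1\Phi(t-t')u(t')\,\mathrm dt'$ is symmetric and has norm at most 1 in $L^1$ and in $L^\infty$. Put $t_i=i/N$ and $I_i=(t_{i-1},t_i)$, and define

$$(\mathcal Tu)_i:=N\int_{I_i}Ku\,\mathrm dt,\qquad i=1,\dots,N.$$

Then $\mathcal T$ maps $\mathcal U$ into $[-1,1]^N$, and $|\mathcal Tv|_1\le N\|v\|_1$ for all $v\in L^1$.

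As state equations we take

$$\dot x_0=u,\qquad\dot x_j=-j\,x_{-j}+u,\qquad\dot x_{-j}=j\,x_j\qquad(1\le j<k).$$

The matrix $A$ is skew-symmetric. The components of $x(1)$ are the integrals of $u$ against $1$, $\cos j(1-t)$ and $\sin j(1-t)$. Hence $\mathcal Tu=Tx(1)$ for a matrix $T$ whose entries are explicit trigonometric integrals of modulus at most 1.

In polynomial time we compute a rational quadratic polynomial $Q$, with $Q(0)=0$, whose coefficients are within $k^{-5}$ of those of $F(Tx)-F(0)$. As the integrand in (1) we take $\langle\nabla Q(x),Ax+Bu\rangle$. It has the required form and gives $J(u)=Q(x(1))$. The size of the problem and $M$ are polynomial in $N$.

The polynomial $Q$ has $O(k^2)$ coefficients, and each component of $x(1)$ is bounded by $\|u\|_1$. Therefore

$$J(u)=F(\mathcal Tu)-F(0)+\mathfrak o,\qquad\Omega(\delta u)=F_2(\mathcal T\delta u)+\mathfrak o\,\|\delta u\|_1^2.\tag{23}$$

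Likewise, $\sigma_u(t)=\langle\nabla Q(x(1)),e^{(1-t)A}B\rangle$ satisfies

$$\Big\|\sigma_u-\sum_iN\,\partial_iF(\mathcal Tu)\,K\mathbf 1_{I_i}\Big\|_{C^1[0,1]}=O(k^{-2}).\tag{24}$$

In Steps 2–4 we suppose that (7) has exactly one solution. For $z\in[-1,1]^N$ and $d=z-\hat z$ we have $F(z)-F(\hat z)=|d|_1/N+F_2(d)$. By (b), $F_2(d)\ge-(1+\eta)|d|_1/(2N)$. Thus

$$F(z)-F(\hat z)\ge\frac{c\,|d|_1}N,\qquad\frac{|d|_1}N+\theta F_2(d)\ge\frac{c\,|d|_1}N.\tag{25}$$

*Step 2: the optimal control.* Let $u^\circ=\hat z_i$ on $I_i$. At distance $d'$ from the set of nodes $t_i$, (22) gives $|Ku^\circ-u^\circ|\le\min\{2,\,8/(kd')\}$. Consequently,

$$\|Ku^\circ-u^\circ\|_1=\mathfrak o,\qquad\mathcal Tu^\circ=\hat z+\mathfrak o.\tag{26}$$

A global minimizer $\hat u$ exists because the reachable set is compact. From $J(\hat u)\le J(u^\circ)$, (23) and (25), we get $\mathcal T\hat u=\hat z+\mathfrak o$. Hence $N\nabla F(\mathcal T\hat u)=-\hat z+\mathfrak o$. The derivative of $K\mathbf 1_{I_i}$ is $\Phi(t-t_{i-1})-\Phi(t-t_i)$, which is bounded by $k$. So (24) gives

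$$\hat\sigma=-Ku^\circ+\rho,\qquad\|\rho\|_\infty=\mathfrak o,\qquad\|\dot\rho\|_\infty=k\,\mathfrak o.\tag{27}$$

Set $\hat z_0=\hat z_{N+1}=0$. For $t\in[0,1]$ with $|t-t_i|\le1/(2N)$, the tail bound in (22) yields

$$Ku^\circ(t)=\frac{\hat z_i+\hat z_{i+1}}2+(\hat z_{i+1}-\hat z_i)\int_0^{t-t_i}\Phi+\mathfrak o,\qquad\frac{\mathrm d}{\mathrm dt}Ku^\circ(t)=(\hat z_{i+1}-\hat z_i)\,\Phi(t-t_i)+\mathfrak o.$$

If $i\in\{0,N\}$ or $\hat z_i=\hat z_{i+1}$, then on this interval $\hat\sigma$ has the sign of $-u^\circ$ and $|\hat\sigma|\ge1/3$.

Otherwise $|\hat z_{i+1}-\hat z_i|=2$. By (22) and (27), $|\dot{\hat\sigma}|\ge k/10$ for $|t-t_i|\le1/k$. For $1/k\le|t-t_i|\le1/(2N)$, the function $\hat\sigma$ has the sign of $-u^\circ$ and $|\hat\sigma|\ge1/10$.

Thus $\hat\sigma$ has one simple zero within $1/k$ of each jump of $u^\circ$, and no other zeros. The set $\Sigma$ of these zeros has fewer than $N$ elements, and

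$$|\hat\sigma(t)|\ge\tfrac1{10}\min\{1,\ k\operatorname{dist}(t,\Sigma)\}.\tag{28}$$

By the Pontryagin principle, $\hat u=-\operatorname{sign}\hat\sigma$. Using also (26) and (27), we obtain

$$\|\hat u-u^\circ\|_1=\mathfrak o,\qquad\|\hat\sigma+u^\circ\|_1=\mathfrak o.\tag{29}$$

*Step 3: small variations.* Let $u\in\mathcal U$, $\delta u=u-\hat u$ and $a=\|\delta u\|_1$. Suppose that $a\le1/(60N)$. The points within $a/(8N)$ of $\Sigma$ form a set of measure at most $a/4$, over which $|\delta u|$ has integral at most $a/2$. By (28),

$$\Delta(\delta u)=\int_0^1|\hat\sigma|\,|\delta u|\,\mathrm dt\ge\frac a{20}\min\Big\{1,\frac{ka}{8N}\Big\}\ge3Na^2.$$

From (23) and $|\mathcal T\delta u|\le Na$ we get $\Omega(\delta u)\ge-Na^2$. Hence

$$\Delta(\delta u)+\theta'\,\Omega(\delta u)\ge Na^2\quad\text{for every }\theta'\in[1,2].\tag{30}$$

*Step 4: large variations.* Suppose that $a>1/(60N)$, and put $d=\mathcal Tu-\hat z$. Since $|u^\circ|=1$ and $|u|\le1$, we have $\|u-u^\circ\|_1=1-\int_0^1u^\circ u\,\mathrm dt$. Therefore (29) gives $\Delta(\delta u)=a+\mathfrak o$. By the symmetry of $K$ and (26),

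$$\frac{|d|_1}N=1-\int_0^1u^\circ\,Ku\,\mathrm dt=1-\int_0^1u\,Ku^\circ\,\mathrm dt=a+\mathfrak o.$$

Also $\mathcal T\delta u=d+\mathfrak o$, so $\Omega(\delta u)=F_2(d)+\mathfrak o$. Now (25) and $1/(60N)<a\le2$ imply

$$\Delta(\delta u)+\theta\,\Omega(\delta u)\ge ca-|\mathfrak o|\ge\frac{ca}2\ge\frac{ca^2}4\ge c_0a^2.$$

Together with (30), this proves $(A_\theta)$. The problem thus belongs to the class in the theorem.

*Step 5: the decision.* Given any system (7), construct the problem of Step 1 and run the supposed algorithm for its allotted time. Reject unless it returns some $u\in\mathcal U$. Put $v_i=N\int_{I_i}u\,\mathrm dt\in[-1,1]$, and accept if there is $z\in Z$ with $\langle v,z\rangle\ge\varepsilon N/2$. This is decided by linear programming.

If (7) has no solution, then (a) gives $\langle v,z\rangle\le\sqrt\eta\,N\le\varepsilon N/4$ for all $z\in Z$, and we reject. If (7) has exactly one solution and the algorithm succeeds, then (29) gives

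$$\frac{\langle v,\hat z\rangle}N=1-\|u-u^\circ\|_1\ge\varepsilon-|\mathfrak o|\ge\frac\varepsilon2,$$

and we accept. Theorem 2.2 gives NP = RP. Q.E.D.

**Remark 5.1** When (7) has exactly one solution, the constructed problem is locally as regular as [17] requires. By (28), Assumption (B') of that paper holds with exponent 1. By (30), the inequality in $(A_2)$ holds for $\|\delta u\|_1\le1/(60N)$. The proof of [17, Theorem 3.1] uses this inequality only for the variation of the perturbed solution under consideration. Hence the optimality mapping is SMsR, and the first-order estimate of [17, Theorem 5.1] applies to discrete solutions that satisfy the closeness assumption (C3) there. Our Theorem 5.1 shows that, for every $\theta<2$, Assumption $(A_\theta)$ gives no polynomial-time way of finding such solutions, unless NP = RP.
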